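# Random Schedules Beat Deterministic Ones for Clipped Stochastic Gradient Descent Ascent in Heavy-Tailed Nonconvex–PL Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Ha (2026a) proved that clipped stochastic gradient descent ascent finds an $\varepsilon$-stationary point of an $\ell$-smooth nonconvex–PL game, with high probability, in $O(\kappa^{q+2}\varepsilon^{-q-2})$ iterations. Here $\kappa$ is the condition number, the noise has a bounded $p$-th moment, and $q=p/(p-1)$. We determine how far tuning can improve this bound when $1<p<2$, $\kappa$ is large and $\varepsilon$ is small.

As in that result, we keep a fixed ratio between the two step sizes, a common clipping threshold, and steps at most $1/\ell$. At fixed confidence, the optimal exponent of $\kappa$ is then $q/2+2$. It is attained by lowering the step sizes at random times, and no adaptive rule of this form does better. For deterministic schedules fixed in advance, the optimal exponent is $q+1$, provided $1/\varepsilon$ is not exponentially large in $\kappa$. This remains true when the two players have unrelated nonnegative step sizes and thresholds. For random schedules and $\log(1/\delta)\lesssim1/\varepsilon$, we also determine the cost of confidence $1-\delta$ up to one logarithmic factor.

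**Keywords:** min-max games, heavy-tailed noise, gradient clipping, lower bounds, random step sizes

## 1. Introduction

Gradient clipping gives stochastic gradient descent ascent (SGDA) high-probability guarantees even when the noise has infinite variance. For nonconvex–PL (NC-PL) games, Ha (2026a) proved such a guarantee for the clipped method $\mathrm{SGDA}_{\rm Clip}$. Its dependence on $\varepsilon$ matches the lower bound for heavy-tailed minimization (Zhang et al., 2020). Its dependence on the condition number is $\kappa^{q+2}$, which grows quickly as the tails become heavier. We ask how much of this factor belongs to the algorithm and how much to its tuning.

**Contributions.** Our results hold for $1<p<2$ in the parameter range (2) below. By *fixed-ratio* we mean the form of the algorithm described in the abstract.

- We give a random fixed-ratio schedule whose leading term is proportional to $\kappa^{q/2+2}$. This improves the known guarantee by a factor $\kappa^{q/2}$.
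- We prove a matching lower bound for every fixed-ratio rule, including adaptive ones. The hard games have six variables and depend on the rule only through its ratio.
- We prove that deterministic schedules need the factor $\kappa^{q+1}$, whatever their ratios and thresholds, unless $1/\varepsilon$ is exponential in $\kappa$. This is also tight. The same construction shows that random schedules pay a term of order $\kappa^{q+1}\varepsilon^{-q}\log(1/\delta)$, up to a logarithm.

For $p=3/2$, the known exponent is $5$, the best deterministic exponent is $4$, and the best random fixed-ratio exponent is $7/2$.

The gap arises because the game has two accuracy scales. To make progress on the outer objective, an inner gap of order $\varepsilon^2/\ell$ is enough. To make the outer gradient small, the inner gap must reach $\varepsilon^2/(\kappa\ell)$. Under infinite variance, reaching the finer accuracy once costs more than making one unit of progress. A game can be built to have large gradients exactly when a deterministic schedule reaches the finer accuracy, but it cannot anticipate a random schedule.

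Table 1 summarizes the bounds. All proofs are in Appendices A–C.

## 2. Related Work

**SGDA in NC-PL games.** Under bounded variance, Yang et al. (2022) obtained $O(\kappa^4\varepsilon^{-4})$ for SGDA and a better dependence on $\kappa$ for a smoothed variant. Ha (2026a) gave high-probability and heavy-tailed guarantees. Zhu et al. (2026) also study gradient modification in heavy-tailed min-max problems.

The closest lower bound is due to Ha (2026b). It shows that $\kappa^4$ is tight for the average squared gradient of unclipped SGDA with bounded variance, a fixed ratio, and predetermined nonincreasing steps. It also shows that ratios $o(\kappa^2)$ can fail, and it leaves nonmonotone schedules open. Our Proposition 5.2 is a version of that failure result for clipped and adaptive steps. A periodic dependence on a noisy coordinate appears both there and in our Theorem 5.1.

**Hard instances.** Theorem 5.3 uses zero-chains (Carmon et al., 2020) and Bernoulli oracles (Arjevani et al., 2023; Zhang et al., 2020). PL chains were developed by Yue et al. (2023) and Masiha et al. (2026). Pan and Li (2026) use a dual PL chain to hide a primal gradient. We add primal coordinates that switch such chains on and off at prescribed times. Fitting an instance to a schedule is familiar from Drori and Shamir (2020). The mechanism of Theorem 5.1 resembles a Brownian motor (Reimann, 2002).

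**Making gradients small.** Our upper bound draws on random stopping (Ghadimi and Lan, 2013), the analysis of weakly convex objectives (Davis and Drusvyatskiy, 2019), and geometric refinement (Allen-Zhu, 2018). Lemma A.2 is a discrete form of a classical estimate for gradient flows (Ambrosio et al., 2008). Lemma 4.3 uses the running-maximum normalization of Ivgi et al. (2023).

## 3. Preliminaries

### 3.1. Nonconvex–PL Games

Let $g(x)=\max_y f(x,y)$ and $b(x,y)=g(x)-f(x,y)$.

**Assumption 3.1 (Smoothness).** The game $f:\mathbb R^{d_x}\times\mathbb R^{d_y}\to\mathbb R$ is differentiable. Between $(x,y)$ and $(x',y')$, each of $\nabla_xf$ and $\nabla_yf$ changes by at most $\ell(\|x-x'\|+\|y-y'\|)$.

**Assumption 3.2 (NC-PL).** The inner maximum is attained, and $\frac12\|\nabla_yf\|^2\ge(\ell/\kappa)\,b$ everywhere. The initial point satisfies
$$P_0:=g(x_0)-\inf g+\tfrac12b(x_0,y_0)\le\Delta.$$

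### 3.2. Algorithms

With $\mathrm{clip}_\tau(v)=v\min\{1,\tau/\|v\|\}$ and nonnegative step sizes, $\mathrm{SGDA}_{\rm Clip}$ is
$$x_{t+1}=x_t-\eta_{x,t}\,\mathrm{clip}_{\tau_{x,t}}(G_x(x_t,y_t)),\qquad y_{t+1}=y_t+\eta_{y,t}\,\mathrm{clip}_{\tau_{y,t}}(G_y(x_{t+1},y_t)).$$

A *rule* is any way of choosing the step sizes and thresholds, possibly from the observed run. A *schedule* is a rule that depends only on the problem parameters and, if it is random, on its own coins. A rule is *fixed-ratio* if, for a deterministic $\rho\ge1$,
$$\eta_{y,t}=\rho\,\eta_{x,t}\le1/\ell,\qquad \tau_{x,t}=\tau_{y,t}\qquad\text{for all }t.\tag{1}$$
Theorems 4.11 and 4.12 of Ha (2026a) use schedules of this form. A run *succeeds by time $T$* if $\min_{t\le T}\|\nabla g(x_t)\|\le\varepsilon$.

### 3.3. Noise Model

**Assumption 3.3 (Heavy-tailed noise).** Given the past, including all coins tossed so far, each oracle error has mean zero and $p$-th moment at most $\sigma^p$. New coins are independent of the past.

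An *instance* is a game, an initial point and an oracle satisfying Assumptions 3.1–3.3. In our lower bounds, the oracle is a fixed function of the query point and an i.i.d. seed.

Fix $p\in(1,2)$ and write
$$q=\frac p{p-1}>2,\qquad N=\frac{\ell\Delta}{\varepsilon^2},\qquad S=\Big(\frac\sigma\varepsilon\Big)^q,\qquad\Gamma=\log\frac4\delta.$$
Positive constants $c,C$ depend at most on $p$. Throughout, for a sufficiently large $C_0=C_0(p)$, we assume
$$\kappa\ge C_0,\qquad N\ge C_0,\qquad S\ge C_0\kappa\sqrt N,\qquad\delta\le\tfrac14,\qquad\Gamma\le\sqrt N.\tag{2}$$
With the other parameters fixed, the conditions involving $\varepsilon$ hold for all small $\varepsilon$.

**Table 1.** Iterations for $\mathrm{SGDA}_{\rm Clip}$ to succeed with probability $1-\delta$. Our bounds assume (2).

| Result | Step sizes | Complexity |
|---|---|---|
| Ha (2026a), Theorem 4.11 | constant, fixed-ratio | $O(\kappa^{q+2}S(N+\ell\Gamma/\varepsilon^2))$ |
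| Theorem 4.4 | deterministic, fixed-ratio | $O(\kappa^{q+1}SN)$ |
| Theorem 5.3 | deterministic, unrestricted | $\Omega(\kappa^{q+1}S\min\{N,e^\kappa\})$ |
| Theorem 4.4 | random, fixed-ratio | $O(\kappa^{q/2+2}SN+\kappa^{q+1}S\Gamma)$ |
| Corollary 5.4 | random, fixed-ratio | $\Omega(\kappa^{q/2+2}SN+\kappa^{q+1}S\Gamma/\log(\kappa NS))$ |
| Theorem 5.1, Proposition 5.2 | adaptive, fixed-ratio | $\Omega(\kappa^{q/2+2}SN)$ |

## 4. Upper Bounds

In this section and in Appendices A and B, we divide $f$ by $\ell$ so that $\ell=1$. This leaves $N$ and $S$ unchanged.

### 4.1. The Schedule

Let $A$ be a large universal constant and $c_0=c_0(p)$ a small one. Set $k_*=\lceil\log_2\kappa\rceil$, $\omega_0=1$, and $\omega_k=2^{-(k_*-k)(q-2)/(2q)}$ for $1\le k\le k_*$. Define
$$\lambda_k=2^{-k-4},\qquad\beta_k^2=\frac{c_0\omega_k2^{-k}\varepsilon^2}\kappa,\qquad n_k=\big\lceil A\kappa^2\lambda_k(\sigma/\beta_k)^q\big\rceil.$$
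A *stage of level $k$* consists of $n_k$ iterations with
$$\eta_x=\lambda_k/n_k,\qquad\eta_y=A\kappa^2\eta_x,\qquad\tau_x=\tau_y=\beta_k/\eta_y.$$
These choices give $\frac1{32\kappa}\le\lambda_k\le\frac1{16}$ and $\eta_y\le(\beta_k/\sigma)^q\le\frac14$. Every threshold is at least $\sigma^q\beta_k^{1-q}\ge\varepsilon S$.

A *cooldown* runs levels $1,\dots,k_*$ in order. The schedule has $M=\lceil N/c_0\rceil$ *rounds*. Each round runs one stage of level $0$ and then, with probability $\theta$, a cooldown.

### 4.2. Convergence

Consider one stage with parameters $n,\lambda,\beta$, and index its iterates from $0$. Write $h=\eta_x$, $\eta=\eta_y$, and
$$b_t=b(x_t,y_t),\qquad\delta_t=\nabla_xf(x_t,y_t)-\nabla g(x_t).$$
We compare the stage with exact gradient descent on $g$:
$$w_0=x_0,\qquad w_{t+1}=w_t-h\nabla g(w_t),\qquad E=h\sum_{t<n}\|\nabla g(w_t)\|^2.$$

Split the error of each update direction into a centered part $\xi_t$ and a bias $e_t$, and set
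$$r_t=\eta^2(\|\xi^x_t\|^2+\|\xi^y_t\|^2)+\eta(\|e^x_t\|^2+\|e^y_t\|^2).$$
Call $\mathcal E$ a *noise bound* for the stage if
$$\sum_{t<n}r_t\le\mathcal E,\qquad\Big|\eta\sum_{t<j}\langle c_t,\xi_t\rangle\Big|\le\sqrt{\mathcal E}\,\max_{t<j}\|c_t\|\quad(1\le j\le n)\tag{3}$$
for the three pairs $(c_t,\xi_t)=(\delta_t,\xi_t^x)$, $(x_t-w_t,\xi^x_t)$ and $(\nabla_yf(x_{t+1},y_t),\xi^y_t)$. The next two lemmas hold pathwise.

**Lemma 4.1 (Tracking within a stage).** For large $A$, with $C$ independent of $A$,
$$W:=\kappa\max_{t\le n}\|x_t-w_t\|^2+b_n\le\frac CA(b_0+E)+CA\,\mathcal E.$$
Every true partial gradient queried in the stage has squared norm at most $C\|\nabla g(x_0)\|^2+C\kappa(b_0+E+\mathcal E)$.

For each stage define
$$G=\|\nabla g(w_n)\|,\qquad Z=\frac W{\kappa\lambda^2},\qquad\mathcal N=\frac{\mathcal E}{\kappa\lambda^2}.$$
Let $X_i$ be the value of $G^2+Z$ for the level-$0$ stage of round $i$. Let $\mathcal N_{\rm all}$ be the sum of $\mathcal N$ over all stages.

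**Lemma 4.2 (Progress across rounds).** For a sufficiently large universal $A$:

1. $\sum_iX_i\le C(\Delta+\mathcal N_{\rm all})$.
2. Every queried true gradient has squared norm at most $C\kappa^2(\Delta+\mathcal N_{\rm all})$.
3. A cooldown in round $i$ ends at a point with $\|\nabla g\|^2\le C(X_i+\mathcal N_{\rm cool})$, where $\mathcal N_{\rm cool}$ is the sum of $\mathcal N$ over that cooldown.

The clipping estimates require the true gradient to have norm at most half the threshold. The *modified run* follows $\mathrm{SGDA}_{\rm Clip}$ until this first fails, and uses exact unclipped gradients from that query on.

**Lemma 4.3 (Size of the noise).** Each stage of the modified run has a noise bound whose $L^r$ norm, conditional on the start of the stage, is at most $Cr^2n\eta\beta^2$ for all $r\ge1$.

**Theorem 4.4 (Convergence with random cooldowns).** Assume (2). For every $\theta\in[4\Gamma/M,1]$ and every instance, the schedule succeeds with probability at least $1-\delta$ by time
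$$C\big(\kappa^{q/2+2}SN+\kappa^{q+1}S\,\theta M\big).$$
The choice $\theta=4\Gamma/M$ gives $O(\kappa^{q/2+2}SN+\kappa^{q+1}S\Gamma)$. The choice $\theta=1$ is deterministic and gives $O(\kappa^{q+1}SN)$.

## 5. Lower Bounds

### 5.1. Adaptive Rules

Our first game has a dual coordinate that enters only as an angle. The oracle usually turns this angle forward, and restores unbiasedness by rare large backward jumps. The turning pushes a second dual coordinate to a position where the primal slope is cancelled. Because the game is periodic in the angle, one jump undoes only a bounded part of this effect, however long the jump is. Primal progress is therefore limited by the number of jumps.

**Theorem 5.1 (Large ratios).** Assume (2). There is an instance with $d_x=2$ and $d_y=4$ such that the following holds for every $\rho\ge\kappa$. Every rule with
$$\rho\,\eta_{x,t}\le\eta_{y,t}\le1/\ell,\qquad\tau_{x,t}\le\tau_{y,t}$$
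fails to succeed by time $c\rho\,\kappa^{q/2}SN$, with probability at least $3/4$.

Small fixed ratios are excluded by an attracting cycle.

**Proposition 5.2 (Small ratios).** Assume (2), and let $1\le\rho\le c\kappa^2$. There is an instance with $d_x=d_y=3$ on which no rule satisfying (1) with this $\rho$ ever succeeds.

### 5.2. Schedules Chosen in Advance

The next game does not slow progress down. Instead it keeps the outer gradient large at every iterate of a given schedule. Each block of about $\kappa^{q+1}S$ iterations uses up only $O(\varepsilon^2/\ell)$ of the initial gap.

**Theorem 5.3 (Deterministic schedules and confidence).** Assume (2). Let $m$ be an integer with $1\le m\le\min\{cN,e^\kappa\}$, and let $T=m\lfloor c\kappa^{q+1}S\rfloor$. Fix a schedule for the primal player. There is an instance on which, for every rule of the dual player, the probability of not succeeding by time $T$ is at least

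1. $3/4$, if the schedule is deterministic or $m=1$;
2. $\frac34(T+1)^{-m}$, if the schedule is random and $\eta_{x,t}\le1/\ell$.

Let $T_{\rm rand}$ be the least time by which some random fixed-ratio schedule succeeds with probability at least $1-\delta$ on every instance. Define $T_{\rm det}$ in the same way for deterministic fixed-ratio schedules.

**Corollary 5.4 (Complexity of fixed-ratio $\mathrm{SGDA}_{\rm Clip}$).** Under (2),
$$cS\Big(\kappa^{q/2+2}N+\frac{\kappa^{q+1}\Gamma}{\log(\kappa NS)}\Big)\le T_{\rm rand}\le CS\big(\kappa^{q/2+2}N+\kappa^{q+1}\Gamma\big).$$
If also $N\le e^\kappa$, then $T_{\rm det}=\Theta(\kappa^{q+1}SN)$. In particular,
$$T_{\rm det}/T_{\rm rand}=\Theta(\kappa^{q/2-1})\qquad\text{when }\kappa^{q/2-1}\Gamma\le N\le e^\kappa.$$

## 6. Conclusion

In the range (2), tuning lowers the exponent of $\kappa$ in the leading term for fixed-ratio $\mathrm{SGDA}_{\rm Clip}$ from $q+2$ to $q/2+2$, and no further. When $N\le e^\kappa$, deterministic schedules reach only $q+1$. These bounds concern this algorithm, not all first-order methods.

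Two questions remain. The confidence term has a logarithmic gap. Also, our leading lower bound does not cover random or adaptive rules whose ratio varies and sometimes falls far below $\kappa^2$, or whose dual steps exceed $1/\ell$.

## References

Z. Allen-Zhu. How to make the gradients small stochastically. *NeurIPS*, 2018.

L. Ambrosio, N. Gigli, and G. Savaré. *Gradient Flows in Metric Spaces and in the Space of Probability Measures*. Birkhäuser, 2008.

Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro, and B. Woodworth. Lower bounds for non-convex stochastic optimization. *Mathematical Programming*, 2023.

Y. Carmon, J. Duchi, O. Hinder, and A. Sidford. Lower bounds for finding stationary points I. *Mathematical Programming*, 2020.

D. Davis and D. Drusvyatskiy. Stochastic model-based minimization of weakly convex functions. *SIAM Journal on Optimization*, 2019.

Y. Drori and O. Shamir. The complexity of finding stationary points with stochastic gradient descent. *ICML*, 2020.

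D. Freedman. On tail probabilities for martingales. *Annals of Probability*, 1975.

S. Ghadimi and G. Lan. Stochastic first- and zeroth-order methods for nonconvex stochastic programming. *SIAM Journal on Optimization*, 2013.

J. Ha. High probability convergence guarantees of stochastic gradient descent ascent in structured nonconvex min-max games. *COLT*, 2026a.

J. Ha. Stochastic gradient descent ascent is suboptimal for nonconvex-PŁ min-max games. arXiv:2610.07814, 2026b.

M. Ivgi, O. Hinder, and Y. Carmon. DoG is SGD's best friend: A parameter-free dynamic step size schedule. *ICML*, 2023.

S. Masiha, N. Kiyavash, and P. Thiran. Sharp first-order lower bounds under α-Polyak-Łojasiewicz conditions. arXiv:2606.28278, 2026.

S. Pan and J. Li. Lower bounds for nonconvex-PŁ minimax optimization. arXiv:2608.26799, 2026.

P. Reimann. Brownian motors: Noisy transport far from equilibrium. *Physics Reports*, 2002.

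J. Yang, A. Orvieto, A. Lucchi, and N. He. Faster single-loop algorithms for minimax optimization without strong concavity. *AISTATS*, 2022.

P. Yue, C. Fang, and Z. Lin. On the lower bound of minimizing Polyak-Łojasiewicz functions. *COLT*, 2023.

J. Zhang, S. P. Karimireddy, A. Veit, S. Kim, S. Reddi, S. Kumar, and S. Sra. Why are adaptive methods good for attention models? *NeurIPS*, 2020.

T. Zhu, Y. Xu, and X. Ji. The role of gradient modification in heavy-tailed nonconvex stochastic min-max optimization. arXiv:2609.06064, 2026.

## Appendix A. Preliminary Lemmas

**Lemma A.1 (Known tools).** Let $\ell=1$.

1. (Ha, 2026a, Lemmas A.2–A.4.) The function $g$ is $2\kappa$-smooth, and $\nabla g(x)=\nabla_xf(x,y^*)$ at every maximizer $y^*$. Moreover $\|\nabla_xf-\nabla g\|^2\le2\kappa b$ and $\|\nabla g\|^2\le4\kappa(g-\inf g)$.
2. (Ha, 2026a, Lemma 4.8.) If the true gradient has norm at most $\tau/2$, then the clipped estimate has $\|\xi\|\le2\tau$, $\|e\|\le4\sigma^p\tau^{1-p}$, and conditional variance at most $16\sigma^p\tau^{2-p}$.
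3. (Freedman, 1975.) Let a martingale start at $0$, with increments bounded by $a$ and total conditional variance at most $v$. With probability at least $1-2e^{-u}$, its absolute value never exceeds $C(\sqrt{vu}+au)$.

We use two further facts. Since $b(x,\cdot)$ is nonnegative and $1$-smooth, $\|\nabla_yf\|^2\le2b$. The function $g+\frac12\|\cdot\|^2$ is convex, being a maximum of convex functions.

**Lemma A.2 (Gradient descent from a nearby point).** Consider the sequence $w_t$ of a stage, with $A\ge256$. For any point $w$, put $d=\|w_0-w\|$, $G_-=\|\nabla g(w)\|$ and $G=\|\nabla g(w_n)\|$. Then $\|\nabla g(w_t)\|\le2\|\nabla g(w_0)\|$ for $t\le n$, and
$$G^2\le(1+C\lambda)G_-^2+\frac{Cd^2}{\lambda^2},\qquad g(w_n)\le g(w)-\frac\lambda4G^2+\frac{d^2}\lambda,\qquad E\le C(\lambda G_-^2+\kappa d^2).$$

*Proof.* Since $h\le1/(4A\kappa^2)$, we have $\kappa h\le\lambda$ and $1/n\le\lambda$. The map $I-h\nabla g$ is the gradient of a convex $(1+h)$-smooth function. Hence $\|\nabla g(w_{t+1})\|\le(1+h)\|\nabla g(w_t)\|$, which gives the first claim.

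Smoothness gives $g(w_{t+1})\le g(w_t)-h(1-\lambda)\|\nabla g(w_t)\|^2$. Therefore
$$g(w_t)-g(w_n)\ge h(1-\lambda)(n-t)e^{-2\lambda}G^2.$$
Weak convexity and the same descent inequality give
$$\|w_{t+1}-w\|^2\le(1+h)\|w_t-w\|^2-2h\big(g(w_{t+1})-g(w)\big).$$
Multiply by $(1+h)^{-t-1}$ and sum. With $r=\|w_n-w\|$ and $\bar\lambda=h\sum_{t=1}^n(1+h)^{-t}\in[\lambda/2,\lambda]$, we obtain
$$(1-\lambda)r^2+2\bar\lambda\big(g(w_n)-g(w)\big)+(1-5\lambda)\lambda^2G^2\le d^2.$$
This proves the bound on $g(w_n)$.

Inserting $g(w_n)-g(w)\ge-G_-r-r^2/2$ yields
$$(1-2\lambda)r^2-2\lambda G_-r+(1-5\lambda)\lambda^2G^2\le d^2.$$
Minimizing over $r$ proves the bound on $G^2$. The same inequality gives $r\le C(d+\lambda G_-)$. Finally,
$$E\le2\big(g(w_0)-g(w_n)\big)\le2\big(G_-d+\kappa d^2+G_-r+r^2/2\big),$$
and $G_-d\le\lambda G_-^2+32\kappa d^2$. ∎

**Lemma A.3 (Sums).** Let $Y_1,\dots,Y_M\ge0$ be adapted, with conditional $L^r$ norms at most $r^2$ for all $r\ge1$. Then $\sum_iY_i\le C(M+\Gamma^2)$ with probability at least $1-e^{-\Gamma}$.

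*Proof.* After dividing by a constant, the exponential series gives $\mathbb E[e^{\sqrt{Y_i}}\mid\text{past}]\le2$. Let $u=\Gamma+\log(4M)$ and $Y_i'=\min\{Y_i,u^2\}$. Then $Y_i=Y_i'$ for all $i$, except with probability at most $e^{-\Gamma}/2$. Also
$$e^{Y_i'/(2u)}\le1+\frac{Y_i}{2u}e^{\sqrt{Y_i}/2}\le1+\frac Cue^{\sqrt{Y_i}}.$$
Thus $\mathbb E\exp(\sum_iY_i'/(2u))\le e^{CM/u}$. By Markov's inequality, $\sum_iY_i'\le CM+2u(\Gamma+1)$, except with probability at most $e^{-\Gamma}/2$. ∎

## Appendix B. Proofs of the Upper Bounds

Constants do not depend on $A$ until it is fixed in B.2. They do not depend on $c_0$ until the final iteration count.

### B.1. Lemma 4.1

Put $d_t=\|x_t-w_t\|$ and
$$R=\max_{t\le n}d_t^2,\qquad B=\max_{t\le n}b_t,\qquad H=h\sum_{t<n}b_t,\qquad U=h\sum_{t<n}\|\nabla g(x_t)\|^2.$$

**Step 1: the dual gap.** Let $\gamma=\eta/\kappa=A\kappa h$, $b_t'=b(x_{t+1},y_t)$ and $v_t=\nabla_yf(x_{t+1},y_t)$. The function $b(\cdot,y_t)$ is $3\kappa$-smooth, with gradient $-\delta_t$ at $x_t$. Use
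$$\langle\delta_t,\nabla g(x_t)\rangle\le\frac A8\|\delta_t\|^2+\frac2A\|\nabla g(x_t)\|^2,\qquad\|\delta_t\|^2\le2\kappa b_t,\qquad6\kappa h\le\frac2A.$$
For large $A$ these give
$$b_t'\le(1+\gamma/2)b_t+\frac{4h}A\|\nabla g(x_t)\|^2+h\langle\delta_t,\xi^x_t\rangle+r_t.\tag{4}$$
Smoothness in $y$, the bound $\eta\le1/4$ and the PL inequality give
$$b_{t+1}\le b_t'-\frac\eta2\|v_t\|^2-\eta\langle v_t,\xi^y_t\rangle+2r_t\le(1-\gamma)b_t'-\eta\langle v_t,\xi^y_t\rangle+2r_t.\tag{5}$$

Let $\Xi=B+U/A+\mathcal E$. Since $h\langle\delta_t,\xi_t^x\rangle\le b_t/2+r_t$, inequality (4) shows that $\|v_t\|^2\le2b_t'\le C\Xi$. Substitute (4) into (5), sum, and apply (3). For $0\le i\le j\le n$,
$$b_j+\frac\gamma2\sum_{t=i}^{j-1}b_t\le b_i+\frac{4U}A+3\mathcal E+C\sqrt{\mathcal E\,\Xi}.$$
Taking $i=0$ and using Young's inequality gives
$$\Xi+A\kappa H\le C(b_0+U/A+\mathcal E).\tag{6}$$
Now take $j=n$ and an index $i$ with $b_i\le H/\lambda\le32\kappa H$. Since $\sqrt{\mathcal E\,\Xi}\le\Xi/A+A\mathcal E$,
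$$b_n\le\frac CA(b_0+U)+CA\,\mathcal E.\tag{7}$$

**Step 2: the distance to gradient descent.** Define
$$D_t=g(x_t)-g(w_t)-\langle\nabla g(w_t),x_t-w_t\rangle+d_t^2/2.$$
This is a Bregman divergence of the convex $3\kappa$-smooth function $g+\frac12\|\cdot\|^2$. Hence $6\kappa D_t\ge\|\nabla g(x_t)-\nabla g(w_t)+x_t-w_t\|^2$. With $\mathcal D=h\sum_{t<n}D_t$, it follows that
$$U\le18\kappa\mathcal D+3E+R.\tag{8}$$

Smoothness of $f(\cdot,y_t)$ and the inequality $f(w_t,y_t)\le g(w_t)$ imply
$$-\langle\nabla_xf(x_t,y_t)-\nabla g(w_t),x_t-w_t\rangle\le b_t+d_t^2-D_t.$$
Expand $d_{t+1}^2$, sum, and use (3) and $h/\eta=1/(A\kappa^2)$. For every $j\le n$,
$$d_j^2+2h\sum_{t<j}D_t\le2H+3\lambda R+\frac{2\sqrt{\mathcal ER}+C\mathcal E}{\kappa^2}+5h(U+2\kappa H+E).$$
The terms in $R$ can be absorbed because $3\lambda\le3/16$. By (6) and $\kappa h\le1/A$,
$$\kappa(R+\mathcal D)\le\frac CA(b_0+U+E)+C\mathcal E.\tag{9}$$

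**Step 3: conclusion.** For large $A$, (8) and (9) give $U\le C(b_0+E+\mathcal E)$. Substituting into (7) and (9) bounds $W$. The gradient bounds follow from (6), (9), $\|v_t\|^2\le C\Xi$, and
$$\|\nabla_xf(x_t,y_t)\|\le2\|\nabla g(x_0)\|+2\kappa d_t+\sqrt{2\kappa B}.\qquad∎$$

### B.2. Lemma 4.2

In this proof a subscript $j$ refers to the $j$-th stage of the run, and $\hat w_j$ is the last point of its gradient descent sequence. Consecutive stages satisfy $\lambda_j\ge\lambda_{j-1}/2$.

For $j\ge2$, apply Lemma A.2 with $w=\hat w_{j-1}$. Then $\kappa d^2+b_0\le W_{j-1}$. Together with Lemma 4.1, this gives
$$Z_j\le\frac CA\Big(Z_{j-1}+\frac{G_{j-1}^2}{\kappa\lambda_j}\Big)+CA\,\mathcal N_j,\tag{10}$$
$$G_j^2\le(1+C\lambda_j)G_{j-1}^2+CZ_{j-1},\tag{11}$$
$$g(\hat w_j)\le g(\hat w_{j-1})-\frac{\lambda_j}4G_j^2+Z_{j-1}.\tag{12}$$
In the first stage, $b_0\le2\Delta$ and $E\le2\Delta$. Taking $w=x_0$ gives $G_1^2\le C\Delta$, $g(\hat w_1)\le g(x_0)$ and $Z_1\le C(\Delta+A\mathcal N_1)$.

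Summed over the levels $0,\dots,k_*$, the values of $\lambda$ total at most $1/8$, and the values of $1/(\kappa\lambda)$ total at most $64$. Let $\hat G_i$ be the value of $G$ for the level-$0$ stage of round $i$. By (11),
$$\max_{j\in\text{round }i}G_j^2\le C\Big(\hat G_i^2+\sum_{j\in\text{round }i}Z_j\Big).\tag{13}$$
Summing (10) and (12) therefore yields
$$\sum_jZ_j\le C\Delta+\frac CA\Big(\sum_jZ_j+\sum_i\hat G_i^2\Big)+CA\,\mathcal N_{\rm all},\qquad\sum_i\hat G_i^2\le C\Big(\Delta+\sum_jZ_j\Big).$$
Likewise, the sum $Z'$ of $Z_j$ over a cooldown in round $i$ satisfies
$$Z'\le\frac CA(X_i+Z')+CA\,\mathcal N_{\rm cool}.$$

Fix $A$ large enough to absorb the terms with factor $C/A$. Then $\sum_jZ_j+\sum_i\hat G_i^2\le C(\Delta+\mathcal N_{\rm all})$, which proves part 1.

By Lemma 4.1, squared gradients in stage $j\ge2$ are at most $C\kappa^2(G_{j-1}^2+Z_{j-1}+\mathcal N_j)$. In the first stage, use $\|\nabla g(x_0)\|^2\le4\kappa\Delta$. With (13), this proves part 2.

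At level $k_*$ we have $\kappa\lambda\le1/16$. A cooldown therefore ends with $\|\nabla g\|^2\le2G^2+8\kappa W\le2G^2+Z$. Part 3 follows from (13) and the bound on $Z'$. ∎

### B.3. Lemma 4.3

Let $s=n\eta\beta^2$. Since $n\eta=A\kappa^2\lambda\ge1$, we have $s\ge\beta^2$. From $\tau=\beta/\eta$ and $\eta\le(\beta/\sigma)^q$ we get $\sigma^p\tau^{1-p}\le\beta$. By Lemma A.1, the modified run satisfies
$$\eta\|\xi_t\|\le2\sqrt s,\qquad\|e_t\|\le4\beta,\qquad\eta^2\,\mathbb E[\|\xi_t\|^2\mid\text{past}]\le16s/n.$$

For each pair in (3), let $\bar c_t=\max_{i\le t}\|c_i\|$ and $Q_j=\eta\sum_{t<j}\langle c_t/\bar c_t,\xi_t\rangle$, with $0/0=0$. Each $c_t$ is known before $\xi_t$ is drawn, so $Q_j$ is a martingale. Summation by parts gives
$$\Big|\eta\sum_{t<j}\langle c_t,\xi_t\rangle\Big|\le2\bar c_{j-1}\max_i|Q_i|.$$
We may therefore take $\mathcal E$ to be $\sum_tr_t$ plus the three values of $4\max_iQ_i^2$.

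Apply Freedman's inequality to the three martingales and to the centered sums of $\eta^2\|\xi_t\|^2$. For $u\ge1$ it gives $\mathbb P(\mathcal E>Csu^2)\le Ce^{-u}$, conditionally on the start of the stage. Integrating this tail proves the claim. ∎

### B.4. Theorem 4.4

Consider the modified run. At level $k$,
$$\frac{n\eta\beta^2}{\kappa\lambda^2}=16Ac_0\omega_k\varepsilon^2,$$
and $\sum_k\omega_k\le C$ because $q>2$. By Lemma 4.3, the sum of $\mathcal N$ over one round has conditional $L^r$ norm at most $Cc_0\varepsilon^2r^2$.

Since $\Gamma^2\le N\le c_0M$, Lemma A.3 shows that with probability at least $1-\delta/4$,
$$\Delta+\mathcal N_{\rm all}\le Cc_0M\varepsilon^2\le CN\varepsilon^2.$$
On this event, Lemma 4.2 bounds every queried gradient by $C\kappa\sqrt N\varepsilon\le\varepsilon S/2$. The modified run then equals the actual run. The same lemma shows that at least $M/2$ rounds have $X_i\le C_1c_0\varepsilon^2$, for a constant $C_1$. Call such rounds *good*.

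Condition on the end of the level-$0$ stage of a good round. A cooldown follows with probability $\theta$. If it does, Lemmas 4.2 and 4.3 give $\mathbb E\|\nabla g\|^2\le Cc_0\varepsilon^2$ at its end. Choose $c_0$ so that this is at most $\varepsilon^2/2$. Each good round then succeeds with conditional probability at least $\theta/2$. The probability of having $M/2$ good rounds and no success is at most
$$(1-\theta/2)^{M/2}\le e^{-\Gamma}=\delta/4.$$

By Chernoff's bound there are at most $2\theta M$ cooldowns, except with probability $e^{-\theta M/3}\le\delta/4$. Finally,
$$n_0\le C\kappa^{q/2+2}S,\qquad n_k\le C\kappa^{q+1}S\,2^{-(k_*-k)(q-2)/4}\quad(k\ge1).$$
So each cooldown has $O(\kappa^{q+1}S)$ iterations, and the theorem follows. ∎

## Appendix C. Proofs of the Lower Bounds

### C.1. Common Tools

**Rescaling.** We build each game in normalized units. Let $\tilde f$ be $L$-smooth and $\tilde\mu$-PL, where $L\ge1$ is a constant. For a gradient scale $\omega>0$, set
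$$f(\cdot)=\frac{L\omega^2}\ell\,\tilde f\Big(\frac{\ell}{L\omega}\,\cdot\Big).$$
Then $f$ is $\ell$-smooth and $(\ell\tilde\mu/L)$-PL. Gradients are multiplied by $\omega$, and $P_0$ by $L\omega^2/\ell$. A run on $f$ corresponds to a run on $\tilde f$ with steps $\ell\eta/L$, thresholds $\tau/\omega$, and noise level $\tilde\sigma=\sigma/\omega$. By enlarging $L$, we may assume that steps $\eta\le1/\ell$ become at most any chosen small constant $\gamma_0$.

**Bernoulli estimates.** Suppose a partial derivative $\partial$ and a value $\nu$ satisfy $|\partial-\nu|\le B$. Let $\zeta$ be Bernoulli with mean $\pi=(2B/\tilde\sigma)^q\le1$. The estimate
$$\nu+(\partial-\nu)\zeta/\pi\tag{14}$$
is unbiased. Its error has $p$-th moment at most $2B^p\pi^{1-p}\le\tilde\sigma^p$. We draw $\zeta$ at every dual query and call the event $\zeta=1$ a *spike*.

**Padding.** Give a player an extra coordinate on which the game does not depend. When that player's gradient $v$ has $\|v\|\le\tilde\sigma$, report $\pm(\tilde\sigma^2-\|v\|^2)^{1/2}$ in this coordinate, with a fair sign. The reported vector has norm exactly $\tilde\sigma$. Clipping then multiplies the step size by $\min\{1,\tau/\tilde\sigma\}$.

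Below we identify $\mathbb R^2$ with $\mathbb C$.

### C.2. Theorem 5.1

**Step 1: the game.** Let $n=\lfloor c\kappa\rfloor$ and $m=\lfloor cN\rfloor$. By (2), we may assume $n\ge40$, $m\ge1$ and $\rho\ge100n$. The primal variables are $z\in\mathbb R$ and one unused coordinate. The dual variables are $Y,w\in\mathbb R$ and $r\in\mathbb C$. Put
$$D=\frac{Y-\sqrt n\,z}n,\qquad\varphi=w-Y,\qquad\tilde f=h(z)-\frac n2D_+^2-Q,$$
$$Q=\mathrm{Hub}(r-e^{i\varphi})+\tfrac12(|r|-1)_+^2.$$
Here $\mathrm{Hub}(v)$ equals $|v|^2/2$ for $|v|\le2$ and $2|v|-2$ otherwise. The derivative $h'$ equals $-\sqrt n/4$ on $(-\infty,m\sqrt n]$, then rises with slope $1$ to zero and stays there. Start at $z=Y=w=0$ and $r=1$.

The gradient of $\mathrm{Hub}$ is bounded and Lipschitz, so the game is $C$-smooth. The function $Q$ is convex in $r$, vanishes at $r=e^{i\varphi}$, and is at least $|r-e^{i\varphi}|^2/2$. Hence $|\nabla_rQ|^2\ge Q/2$. Since $\partial_Y\tilde f+\partial_w\tilde f=-D_+$,
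$$\|\nabla_y\tilde f\|^2\ge\tfrac12D_+^2+\tfrac12Q\ge\tfrac1n(h-\tilde f).$$
The outer objective is therefore $h$, the PL constant is at least $1/(2n)$, and the initial potential is at most $mn$.

Take $\omega=8\varepsilon/\sqrt n$. For small $c$, the rescaled game satisfies Assumptions 3.1 and 3.2, and success requires $z>m\sqrt n$.

**Step 2: the oracle.** The primal oracle is exact in $z$ and reports $\pm\tilde\sigma$ in the unused coordinate. The dual oracle is exact, except in the coordinate $w$ on the set $\{D\le2,\ |r|\le1\}$. There it uses (14) with $\nu=1+\partial_Y\tilde f$.

Write $\xi=re^{-i\varphi}$. When $|r|\le1$,
$$\partial_Y\tilde f=-D_+-\operatorname{Im}\xi,\qquad\partial_w\tilde f=\operatorname{Im}\xi,\qquad\nabla_r\tilde f=e^{i\varphi}-r.$$
So $B=5$ is admissible in (14), and $\pi\le C/(\kappa^{q/2}S)$. Each update replaces $r$ by a convex combination of $r$ and $e^{i\varphi}$, so $|r|\le1$ throughout.

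**Step 3: progress requires spikes.** Define
$$U=nD-\operatorname{Im}\frac\xi{1+i},\qquad\Psi=\Big(\frac n3-U\Big)_++\frac\rho{2\sqrt n}\,z.$$
Consider an iteration that starts with $z\le m\sqrt n$. We claim that it does not increase $\Psi$ if there is no spike, and increases $\Psi$ by at most $C$ otherwise.

Let $\alpha$ and $\gamma$ be the primal and dual step sizes multiplied by their clipping factors. Then $\alpha\le\gamma_0/\rho$, $\gamma\le\gamma_0$, and
$$z^+-z=\alpha\sqrt n\,(\tfrac14-D_+).$$
Let $D'$ be the value of $D$ after the primal update.

If $D\ge1$, then $z^+\le z$, $D'\ge1$ and $D^+\ge1/2$. The first term of $\Psi^+$ vanishes, and the claim holds.

Now let $D<1$, so that $D'\le2$. At a spike, $Y$ changes by at most $3\gamma_0$, the quantity $\rho z/\sqrt n$ changes by at most $\gamma_0$, and $\xi$ stays in the unit disc. Hence $\Psi^+\le\Psi+C$.

Without a spike, $\|G_y\|\le6\le\tilde\sigma\le\|G_x\|$, so $\alpha\le\gamma/\rho$. The choice of $\nu$ gives $\varphi^+=\varphi+\gamma$, and therefore
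$$\xi^+=e^{-i\gamma}\big(\xi+\gamma(1-\xi)\big)=\xi+\gamma\big(1-(1+i)\xi\big)+O(\gamma^2).$$
The terms in $\operatorname{Im}\xi$ cancel in the increment of $U$. For small $\gamma_0$,
$$U^+-U=\gamma(\tfrac12-D'_+)-\sqrt n\,(z^+-z)+O(\gamma^2)\ge\gamma(0.48-D_+).$$
There are three cases.

- If $D>0.45$, then $U^+\ge n/3$ and $z^+\le z$.
- If $1/4\le D\le0.45$, then $U^+\ge U$ and $z^+\le z$.
- If $D<1/4$, the first term of $\Psi$ falls by at least $\gamma/5$, and the second rises by at most $\gamma/8$.

This proves the claim.

**Step 4: conclusion.** Initially $\Psi\le n$. When $z$ first exceeds $m\sqrt n$, we have $\Psi>\rho m/2$. Success therefore needs at least $c\rho m$ spikes. By Markov's inequality, this has probability at most $1/4$ within $c\rho m/(4\pi)$ iterations. That number is $\Omega(\rho\kappa^{q/2}SN)$. ∎

### C.3. Proposition 5.2

Choose a smooth $\vartheta$, compactly supported in $(0,2)$, with $R\vartheta'(R)=2-R$ near $R=1$. Choose a smooth $\chi$ that equals $1$ on $[0,2]$ and $0$ on $[3,\infty)$. For $s,Y\in\mathbb C$, let
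$$u=Y\exp\big(i\,\vartheta(|Y|)\,\chi(|s|/\sqrt\rho)\big),\qquad H(s,Y)=\langle s,u\rangle-\tfrac12|Y|^2.$$
For fixed $s$, the map $Y\mapsto u$ is a norm-preserving diffeomorphism. In polar frames its Jacobian is a shear with bounded coefficient. Thus $\max_YH=|s|^2/2$, and $H$ is $c$-PL in $Y$.

We have $u=Y$ unless $|Y|<2$ and $|s|<3\sqrt\rho$. The $ss$, $sY$ and $YY$ blocks of the Hessian are therefore bounded by $C/\sqrt\rho$, $C$ and $C\sqrt\rho$. It follows that
$$\tilde f(x,Y)=\rho^{-1/2}H(\sqrt\rho\,x,Y)$$
is $C$-smooth and $(c/\sqrt\rho)$-PL. Its outer gradient is $s=\sqrt\rho\,x$.

Consider the flow $\dot s=-\nabla_sH$, $\dot Y=\nabla_YH$. Write $R=|Y|$ and $s=(a+ib)u/R$. Near $(R,a,b)=(1,0,1)$, the flow is
$$\dot R=a-R+(2-R)b,\qquad\dot a=-R+\Omega b,\qquad\dot b=-\Omega a,\qquad\Omega=\frac{b+(2-R)\dot R}R.$$
This point is an equilibrium, with Jacobian
$$\begin{pmatrix}-2&1&1\\-4&1&3\\0&-1&0\end{pmatrix}.$$
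The characteristic polynomial is $\lambda^3+\lambda^2+5\lambda+2$. By the Routh–Hurwitz criterion, all its roots have negative real part.

Hence there is a positive definite quadratic form $V$ in $(R-1,a,b-1)$ with $\dot V\le-cV$ on a small set $\{V\le v_0\}$. This set is compact in $(s,Y)$, does not depend on $\rho$, and has $|s|\in[1/2,3/2]$.

Start in this set and pad both oracles. The two clipping factors are then equal. By (1), each iteration is an alternating Euler step of the flow, with some step $h\le\gamma_0$. For small $\gamma_0$,
$$V^+\le(1-ch)V+Ch^2\le v_0,$$
so $|s|\ge1/2$ forever.

Take $\omega=4\varepsilon$. The bound $\rho\le c\kappa^2$ gives the required PL constant. By (2), $P_0\le\Delta$ and $\tilde\sigma$ is large enough for padding. ∎

### C.4. Theorem 5.3

Let $n=\lfloor c\kappa\rfloor$ and $\omega=3\varepsilon/n$. By (2), both $n$ and $\tilde\sigma/n$ exceed any constant needed below. It suffices to keep the normalized outer gradient above $n/3$.

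**Step 1: a block with a hidden gradient.** Fix a smooth nondecreasing $\psi$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. For $w\in\mathbb R^n$, with $w_0=1$, put
$$v(w)=\frac1n\sum_{i=1}^n\psi(w_{i-1})(1+\tanh w_i)\in[0,2].$$
A *block* has a primal variable $s$, dual variables $(w,u)$, and an activation $a\in[0,1]$. With $w_-$ the negative part of $w$, its value is
$$F=su-\frac{u^2}{2n}+\frac n2\Big(1+\sin\frac un\Big)\psi(4a-3)\psi(4v-1)-\frac n2(a-v)_+^2-\frac12\|w_-\|^2.$$
The activation is $a=\psi(z/n-1)\,\psi(2-z'/n)$, for two further primal variables $z,z'$.

The map $(z,z',w,u)\mapsto(a,v,u/n)$ has first derivative of norm $O(n^{-1/2})$ and second derivative of norm $O(1/n)$. Hence $F$ is $C$-smooth.

For the PL inequality, note that every contribution to $\partial_{w_i}F$ is nonnegative. This gives $\|\nabla_wF\|\ge\|w_-\|$. If $v<a$, there is a first index $j$ with $w_j<1$. Considering $w_j\ge-1$ and $w_j<-1$ separately gives $\partial_{w_j}F\ge(a-v)/3$.

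For every $u$, the vector $w=\mathbf 1$ is optimal. The third term of $F$ differs from its value at $\mathbf 1$ only if $a-v>1/4$. So, uniformly in $u$, replacing $w$ by $\mathbf 1$ gains at most $17n(a-v)_+^2+\frac12\|w_-\|^2$. Also $F$ is $1/(2n)$-strongly concave in $u$. Therefore
$$\max_{w,u}F-F\le Cn\|\nabla_wF\|^2+n|\partial_uF|^2,$$
and the block is $(c/n)$-PL.

The block has three more properties.

- **(a)** If $a=1$ and $s=0$, the optimal $u$ solves $u/n=\frac12\cos(u/n)$. The outer derivative in $s$ equals this $u$, which exceeds $n/3$.
- **(b)** If $s=u=0$, and either $a=0$ or $v\le1/4$, then $\partial_sF=\partial_uF=0$. If $a=0$ and $w=0$, then $\nabla_wF=0$.
- **(c)** Let $j$ be the last nonzero index of $w$, with $j=0$ if $w=0$. Then $v\le2(j+1)/n$, $|\partial_{w_{j+1}}F|\le C$, and $\partial_{w_i}F=0$ for $i>j+1$.

Our game will be a sum of blocks and of terms in single primal variables. Every block starts at $s=u=0$ and $w=0$. The primal oracle is padded. The dual oracle applies (14), with $\nu=0$, to the coordinate $w_{j+1}$ of the first block with $a>0$, if there is such a coordinate. It is exact in all other coordinates. Here $\pi\le C/(\kappa^qS)$.

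Let $K=\lfloor c\kappa^{q+1}S\rfloor$, and split the $T=mK$ iterations into $m$ epochs of length $K$. For small enough $c$, an epoch has more than $n/10$ spikes with probability at most
$$(10eK\pi/n)^{n/10}\le e^{-\kappa}/4.$$
Since $m\le e^\kappa$, with probability at least $3/4$ no epoch does. We work on this event.

If $m=1$, use a single block with $a\equiv1$. Its initial potential is $O(n)$. By (c), $v\le1/4$ throughout. By (b), $s$ stays at zero, and (a) finishes this case.

**Step 2: switching blocks on and off.** Suppose the primal schedule is deterministic. In normalized units, define
$$h_t=\eta_{x,t}\min\{1,\tau_{x,t}/\tilde\sigma\},\qquad\Lambda_t=\sum_{i<t}\log(1+h_i),\qquad A_k=\lfloor\Lambda_{kK}\rfloor\quad(0\le k\le m).$$
Let $V(z)=\min\{z_+,(4n-z)_+\}$. A *clock with alarm $\alpha\ge0$* is a primal variable that starts at $ne^{-\alpha}$ and contributes $-\int_0^zV$ to the game. The game consists of:

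- one uncoupled clock for each nonnegative integer within distance $4$ of some $A_k$, with that integer as its alarm;
- one block for each $k$ with $A_{k+1}-A_k\ge7$, whose variables $z$ and $z'$ are clocks with alarms $A_k+1$ and $A_{k+1}-3$.

There are $O(m)$ clocks, and each term $-\int_0^zV$ has range of length $4n^2$. Each block has a nonnegative maximum and starts at a maximizer of value zero. The initial potential is thus $O(mn^2)$, which rescales to at most $\Delta$.

A block changes the derivative in one of its clocks by at most $C$, and only on $(n,2n)$, where $V\ge n$. Every clock therefore has $-\partial_z\tilde f\in[V/2,3V/2]$.

Suppose the effective primal steps so far have been $h_i$. Then $z_t=ne^{\Lambda_t-\alpha}$ up to and including the first time with $\Lambda_t>\alpha$. After that, each step divides $(4n-z)_+/z$ by at least $1+h_t/2\ge(1+h_t)^{1/2}$. Indeed, the denominator grows by this factor when $z\le2n$, and the numerator shrinks by it when $z\ge2n$. Thus
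$$\frac{(4n-z_t)_+}{z_t}\le4e^{-(\Lambda_t-\alpha)/2}\qquad\text{when }\Lambda_t\ge\alpha.$$
It follows that $z_t\ge2n$ when $\Lambda_t\ge\alpha+3$, and that $|\partial_z\tilde f|\le Cne^{-|\Lambda_t-\alpha|/2}$ at all times.

**Step 3: the trajectory.** We show by induction that the effective primal steps are $h_t$ and that $s=u=0$ in every block.

Each integer is the alarm of at most three clocks. While all $u$ vanish, the last bound gives $\|\nabla_x\tilde f\|\le Cn\le\tilde\sigma$. The next effective step is then $h_t$, and every $s$ stays at zero.

Block $k$ has $a>0$ at $x_t$ only if $A_k+1<\Lambda_t<A_{k+1}$, which forces $kK<t<(k+1)K$. So at most one block is active, and only during its own epoch. Before that epoch its vector $w$ is zero. During it, the last nonzero index of $w$ can rise only at a spike, and only by one. By (c), $v\le1/4$ whenever the block is active. By (b), $u$ stays at zero, which completes the induction.

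Now fix $t\le T$. If $\Lambda_t\in[A_k+4,A_{k+1}-3]$ for some $k$, then block $k$ has $a=1$, and (a) applies. Otherwise $\lceil\Lambda_t\rceil$ is the alarm of an uncoupled clock, whose outer derivative has magnitude at least $n/e>n/3$. This proves part 1.

**Step 4: random schedules.** The instance depends on the schedule only through $(A_1,\dots,A_m)$. If $\eta_{x,t}\le1/\ell$, this vector lies in $\{0,\dots,T\}^m$. Some value therefore has probability at least $(T+1)^{-m}$. Build the instance for that value. The spikes are independent of the schedule, so part 2 follows. ∎

### C.5. Corollary 5.4

The upper bounds are Theorem 4.4. The lower bound on $T_{\rm det}$ is Theorem 5.3 with $m=\lfloor cN\rfloor$.

For $T_{\rm rand}$, Proposition 5.2 forces $\rho>c\kappa^2\ge\kappa$. Theorem 5.1 then gives the first term.

For the second term, let $m=\max\{1,\lfloor c\Gamma/\log(\kappa NS)\rfloor\}$. If $m>e^\kappa$, then $\kappa\le\log N$. In that case $\kappa^{q/2-1}\Gamma\le CN$, and the first term already dominates.

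Otherwise apply Theorem 5.3, noting that $\log(T+1)\le C\log(\kappa NS)$. For small $c$, the failure probability is at least $\frac34e^{-\Gamma/4}$. This exceeds $\delta$ when $\delta\le1/4$. ∎
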